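# UNIVERSAL ADAPTIVE ESTIMATIONS UNDER ARBITRARY NOISE: THE EXACT ORACLE CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is estimated in $L_2$ from empirical Fourier coefficients. Their errors are arbitrary, except that a slowly growing initial segment must be accurate. If the tail of the Fourier series varies regularly, the squared error can be kept asymptotically within the factor $4+\varepsilon$ of that of the best projection chosen in hindsight, and the factor $4$ is impossible. For projection estimations the exact constant is the real root $K=4.3829\ldots$ of $K(K-2)(K-4)=4$. Neither constant can be lowered in almost sure bounds for regression with certain stationary Gaussian errors. Under the weaker doubling condition of Ostrovsky and Sirota no finite constant exists, but one does if the oracle pays for the noise in twice as many harmonics. Confidence intervals of oracle size do not exist in this generality.

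## 1. Introduction.

Adaptive estimations (AE) dispense with knowledge of the smoothness of the estimated function, but they normally use a model of the noise. For independent errors the best projection can be imitated with asymptotic constant one (Polyak, Tsybakov, 1990), and blockwise shrinkage attains the exact minimax risk on ellipsoids (Efromovich, Pinsker, 1984). With arbitrary contamination, adaptation to both its size and the smoothness can be impossible (Liu, Gao, 2019, for pointwise loss).

In (Ostrovsky, Sirota, 2004) one rule is proposed for regression, density and spectral density. It chooses the number $N$ of harmonics by minimizing the energy of the empirical coefficients with indices in $(N,2N]$. The rule contains no noise level, and its authors call it universal. Its analysis uses independence or Gaussianity, together with a doubling condition on the function. That condition is a version of what was later named the polished tail condition (Szabó, van der Vaart, van Zanten, 2015).

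The same rule is known in inverse problems as quasi-optimality (Tikhonov, Glasko, 1965). By the theorem of (Bakushinskii, 1984), no rule free of the noise level converges for all signals and all noises. The positive results known to us therefore restrict the noise. They assume regular growth of its variance (Bauer, Reiß, 2008), a lower bound on its high-frequency part (Kindermann, Neubauer, 2008), or whiteness (Jahn, 2023).

We ask how far this universality can be carried.

**For functions with a regularly varying Fourier tail, no condition on the noise is needed beyond the accuracy of the first $\exp\sqrt{\log n}$ coefficients. The best possible oracle constant is then $4$ for general estimations and $4.3829\ldots$ for projection estimations.**

The upper bounds hold path by path. They cover strongly dependent errors, errors of infinite variance and systematic errors. In regression with independent errors, a finite fourth moment and smoothness above $1/2$, our general AE also beats the risk of the best projection (Section 6).

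The closest precursors are (Ostrovsky, Sirota, 2004) and (Bauer, Reiß, 2008). Their bounds are in order only and concern particular noise models. None of their theorems is used below. Two ideas behind our construction are old heuristics: stopping where the coefficients cease to decay (Hansen, 1990), and building a Wiener filter from an extrapolated signal spectrum (Press et al., 1992, Section 13.3).

## 2. Problem statement. Notation. Conditions.

Let $\varphi_1=1$, $\varphi_{2l}(x)=\sqrt2\cos 2\pi lx$, $\varphi_{2l+1}(x)=\sqrt2\sin 2\pi lx$. We identify $f=\sum c_j\varphi_j\in L_2[0,1]$ with its coefficients. For real $x\ge0$, let $P_x$ be the projection on the indices $j\le x$, and put
$$\rho(x)=\rho(f,x)=\sum_{j>x}c_j^2 .$$
We always assume $\rho(x)>0$ for all $x$.

The *data* for sample size $n$ are a finitely supported sequence $\hat c=(\hat c_j)$, with errors $e_j=\hat c_j-c_j$. Three classical problems produce such data; in each, $\hat c_j=0$ for $j\ge n$.

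**R. Regression.** One observes $f(t/n)+\xi_t$, $t=1,\dots,n$, and $\hat c_j=n^{-1}\sum_t(f(t/n)+\xi_t)\varphi_j(t/n)$.

**D. Density.** One observes points $\xi_t\in[0,1]$, and $\hat c_j=n^{-1}\sum_t\varphi_j(\xi_t)$.

**S. Spectral density.** The $\hat c_j$ are suitably normalized sample covariances.

Set
$$\ell(N)=\|P_N\hat c-f\|^2=\sum_{j\le N}e_j^2+\rho(N),\qquad \ell^*=\min_{N\ge0}\ell(N)>0 .$$
Thus $\ell^*$ is the loss of an oracle who knows both $f$ and the realized noise. An *estimation* is a sequence of functions $\hat f=\hat f_n$ of the data. It is a *projection estimation* if $\hat f=P_{\hat N}\hat c$ for some data-dependent $\hat N$. For a given $f$ and a given sequence of data, put
$$\mathcal R(\hat f)=\limsup_{n\to\infty}\|\hat f-f\|^2/\ell^* .$$

Let $M=M(n)=[\exp\sqrt{\log n}]$. Our two conditions are
$$(r):\quad \exists\beta>0\ \ \forall t>0\quad \lim_{x\to\infty}\rho(tx)/\rho(x)=t^{-2\beta};$$
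$$(M):\quad \sum_{j\le M}e_j^2=o(\rho(M)),\qquad n\to\infty .$$
Nothing is assumed about $e_j$ for $j>M$.

**Example 1.** Condition $(r)$ holds if $\rho(N)\sim CN^{-2\beta}(\log N)^\alpha$. These are the classes $W(C,\alpha,\beta)$ of Ostrovsky and Sirota. As they do, we write $W(\beta)$ when $\alpha=0$. Analytic functions do not satisfy $(r)$.

**Example 2.** Under $(r)$ we have $\rho(x)=x^{-2\beta+o(1)}$. Hence $(M)$ holds whenever $\max_{j\le M}|e_j|=O(n^{-b})$ for some unknown $b>0$.

We now define the estimations. Fix $\varepsilon\in(0,1/10)$ and put
$$\tau(x)=\sum_{x<j\le2x}\hat c_j^2,\qquad \hat\gamma=\tau(M/2)/\tau(M/4).$$
If $\hat\gamma$ is undefined or lies outside $(0,1)$, both estimations below are taken to be $P_M\hat c$. Otherwise let $p$ be the least positive integer with $\hat\gamma^p\le\varepsilon^2$, and set
$$m=\lceil\varepsilon^{-1}\log(1/\hat\gamma)\rceil,\qquad L=mp,\qquad \theta=(1+\varepsilon)\hat\gamma^{p/2}\le2\varepsilon,\qquad N_k=M2^{k/m}.$$
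For $k>-L$, let $y_k$ and $f_k$ be the restrictions of $\hat c$ and $f$ to the block $N_{k-1}<j\le N_k$. Put $r_k=\|y_k\|$ for $-L<k\le0$, and recursively
$$R_k=\theta r_{k-L},\qquad r_k=\min(\|y_k\|,R_k),\qquad k\ge1 .$$
Let $\Pi_Ry=y\min(1,R^2/\|y\|^2)$, with $\Pi_R0=0$. The first estimation is
$$\hat f^{(1)}=P_M\hat c+\sum_{k\ge1}\Pi_{R_k}y_k. \tag{1}$$

For the second, let $K=4.3829\ldots$ be the real root of $K(K-2)(K-4)=4$. Put
$$x_k=(\|y_k\|-R_k)_+,\qquad E(k)=\sum_{i=1}^kx_i^2,\qquad S(k)=\sum_{i>k}R_i^2,\qquad V=\min_{k\ge0}\,(E(k)+S(k)).$$
The minimum exists because $x_k$ and $R_k$ vanish for large $k$. Then
$$\hat f^{(2)}=P_{N_T}\hat c,\qquad T=\min\{k\ge0:\ E(k)+S(k)\le KV\}. \tag{2}$$

Informally, $R_k$ predicts the norm of the signal in block $k$ from a block $p$ octaves lower. Regular variation makes the prediction accurate, and any error in the lower block is damped by the small factor $\theta$. Noise that enlarges a block can therefore be seen. Noise that merely reverses its sign cannot, and this is the source of the constant $4$. The rule (2) deliberately stops before the minimum of the visible loss $E+S$, as a precaution against such invisible noise.

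The letter $C$ denotes positive constants; in Theorems 1 and 6 it is absolute.

## 3. Formulation of the main results.

**Theorem 1.** *For every $f$ satisfying $(r)$ and every sequence of data satisfying $(M)$,*
$$\mathcal R(\hat f^{(1)})\le4+C\varepsilon,\qquad \mathcal R(\hat f^{(2)})\le K+C\varepsilon .$$

**Theorem 2.** *Let $\beta>0$. For every estimation there are $f\in W(\beta)$ and a sequence of data, with $e_j=0$ for $j\le M$, such that $\mathcal R(\hat f)>4$.*

So $\varepsilon$ cannot be removed from the first bound. The next theorem shows that lower bounds $4$ and $K$ hold even when the noise is generated independently of $f$.

**Theorem 3.** *Let $\beta>1/2$. There is a centered stationary Gaussian sequence $\{\xi_t\}$ such that, in problem R with these errors, $(M)$ holds almost surely for every $f\in W(\beta)$ and the following is true.*

*(a) For every measurable estimation there is $f\in W(\beta)$ with $\mathbf P(\mathcal R(\hat f)\ge4)>0$.*

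*(b) For every measurable projection estimation there is $f\in W(\beta)$ with $\mathbf P(\mathcal R(\hat f)\ge K)>0$.*

*The estimations may use all $n$ observations, the value of $\beta$ and the law of $\{\xi_t\}$.*

Ostrovsky and Sirota work under the weaker condition $\limsup\rho(2N)/\rho(N)<1$. For this condition the appropriate benchmark is
$$\ell^\#=\inf_{N\ge M}\Big(\sum_{j\le2N}e_j^2+\rho(N)\Big)\ \ge\ \ell^* .$$

**Theorem 4.** *Fix $\gamma\in(0,1)$.*

*(a) Let $\hat N$ be the supremum of the integers $N'\ge M$ such that*
$$\sum_{N<j\le N'}\hat c_j^2\le\frac{4\,\tau(N)}{1-\gamma}\quad\text{for all integers }N\in[M,N'].$$
*If $\rho(2N)\le\gamma\rho(N)$ for all $N\ge M$, then for arbitrary data*
$$\|P_{\hat N}\hat c-f\|^2\le\frac{15}{1-\gamma}\,\ell^\# .$$

*(b) For every estimation there are $f$ with $\rho(2N)\le\gamma\rho(N)$ for all $N\ge1$, and a sequence of data with $e_j=0$ for $j\le M$, such that*
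$$\limsup_{n\to\infty}\frac{\|\hat f-f\|^2}{\ell^\#}\ge\frac1{1-\gamma},\qquad \mathcal R(\hat f)=\infty .$$

## 4. Auxiliary results.

**Lemma 1.** *In a Euclidean space let $y=g+e$, where $0<\sigma=\|g\|\le R$. Put $\nu=\|e\|$ and $\zeta=\langle e,g\rangle/\sigma$. Then $\|\Pi_Ry-\Pi_{R'}y\|\le2|R-R'|$ for all $R'\ge0$, and*
$$\|\Pi_Ry-g\|\le\min(\nu,R+\sigma),\qquad \|\Pi_Ry-g\|\le\frac{R\nu}{\sqrt{\sigma^2+\nu^2}}+|\zeta| .$$

**Proof.** The length $\min(\|y\|,R^2/\|y\|)$ is 2-Lipschitz in $R$, which gives the first assertion.

The map $\Pi_R$ is the identity on the ball of radius $R$. Outside the ball it is the inversion, which multiplies the distance between $y$ and $y'$ by $R^2/(\|y\|\|y'\|)\le1$. So $\Pi_R$ is 1-Lipschitz, fixes $g$, and takes values in the ball. This gives the second assertion.

For the third, first let $\zeta=0$. Write $\Pi_Ry=hy$ and $h_0=\sigma^2/\|y\|^2$. Then $0\le h-h_0\le\min(\nu^2,R^2-\sigma^2)/\|y\|^2$, so
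$$\|hy-g\|^2=\frac{\sigma^2\nu^2}{\|y\|^2}+(h-h_0)^2\|y\|^2\le\frac{R^2\nu^2}{\sigma^2+\nu^2}.$$
In general, remove from $e$ its component along $g$. This does not increase $\nu$ and moves $\Pi_Ry$ by at most $|\zeta|$. ∎

From now on we write
$$\sigma_k=\|f_k\|,\qquad \nu_k=\|y_k-f_k\|,\qquad R_k^0=\theta\sigma_{k-L},\qquad \bar\ell=\min_{k\ge0}\ell(N_k).$$

**Lemma 2.** *Under $(r)$ and $(M)$, for all large $n$,*
$$\sigma_k\le R_k^0\le(1+2\varepsilon)\sigma_k,\qquad \sigma_k^2\le2\varepsilon\rho(N_k)\qquad(k\ge1), \tag{3}$$
$$\bar\ell\le(1+2\varepsilon)\ell^*, \tag{4}$$
$$\Big(\sum_{k\ge1}(R_k-R_k^0)^2\Big)^{1/2}\le3\varepsilon\sqrt{\bar\ell}. \tag{5}$$

**Proof.** By $(r)$ and $(M)$, $\hat\gamma\to\gamma:=2^{-2\beta}$. Hence each of $m$ and $p$ eventually takes at most two values. For fixed $m$,
$$\rho(2^{-1/m}x)-\rho(x)\sim(\gamma^{-1/m}-1)\rho(x),\qquad x\to\infty .$$
So, uniformly in $k\ge1$, we have $\sigma_k^2/\sigma_{k-L}^2=\gamma^p(1+o(1))$ and $\sigma_k^2/\rho(N_k)\le e^\varepsilon-1+o(1)$. This proves (3).

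If $N_{k-1}\le N\le N_k$ with $k\ge1$, then
$$\ell(N_{k-1})\le\ell(N)+\sigma_k^2\le(1+2\varepsilon)\ell(N).$$
If $N<M$, then $\ell(N)\ge\rho(M)=(1-o(1))\ell(M)$. This proves (4).

Put $d_k=|r_k-\sigma_k|$, so that $|R_k-R_k^0|=\theta d_{k-L}$. For $k\le0$ we have $d_k\le\nu_k$. For $k\ge1$, (3) shows that $\min(\|y_k\|,R_k^0)$ differs from $\sigma_k$ by at most $\min(\nu_k,\sigma_k)$. Therefore
$$d_k\le\min(\nu_k,\sigma_k)+\theta d_{k-L},\qquad k\ge1 .$$
Also
$$\|P_Me\|^2+\sum_{k\ge1}\min(\nu_k^2,\sigma_k^2)\le\bar\ell. \tag{6}$$
Minkowski's inequality, applied to finite initial sums, gives $(\sum d_k^2)^{1/2}\le\sqrt{\bar\ell}/(1-\theta)$. Since $\theta/(1-\theta)\le3\varepsilon$, (5) follows. ∎

The next lemma is the standard bound on the discretization error. When its hypothesis holds, $f$ means the continuous sum of the Fourier series.

**Lemma 3.** *Let $\rho(N)\le C_0N^{-2\beta}$ with $\beta>1/2$. In problem R with $\xi_t=0$ we have $\|\hat c-f\|\le C(C_0,\beta)\,n^{-\beta}$.*

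**Proof.** The functions $\varphi_1,\dots,\varphi_{n-1}$ are orthonormal for the uniform measure on the grid $\{t/n\}$. By Bessel's inequality, $\|\hat c-P_{n-1}f\|$ is at most the grid norm of $f-P_{n-1}f$.

Consider the part of $f$ with indices in $[2^kn,2^{k+1}n)$. Its complex frequencies split into $O(2^k)$ runs of $n$ consecutive integers, and on each run the grid norm equals the $L_2$ norm. Its grid norm is thus $O(2^{k/2}(2^kn)^{-\beta})$. Sum over $k\ge0$ and add $\sqrt{\rho(n-1)}$. ∎

**Lemma 4.** *Assume $(r)$ with $\beta>1/2$. If $\sum_{t\le n}\xi_t=O(n^{1-b})$ for some $b\in(0,1)$, then $(M)$ holds in problem R.*

**Proof.** Summation by parts gives $|n^{-1}\sum_t\xi_t\varphi_j(t/n)|\le Cjn^{-b}$. Now use Lemma 3, with any exponent in $(1/2,\beta)$, and Example 2. ∎

## 5. Proofs.

**Proof of Theorem 1.** Let $n$ be so large that Lemma 2 applies.

*The estimation (1).* Let $f^\circ$ be defined by (1) with $R_k^0$ in place of $R_k$. By Lemma 1 and (5),
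$$\|\hat f^{(1)}-f^\circ\|\le6\varepsilon\sqrt{\bar\ell}.$$
By Lemma 1, (3) and (6),
$$\|f^\circ-f\|^2\le\|P_Me\|^2+\sum_{k\ge1}\min\big(\nu_k^2,(2+2\varepsilon)^2\sigma_k^2\big)\le(2+2\varepsilon)^2\bar\ell .$$
With (4) this proves the first bound.

For use in Section 6, put $\zeta_k=\langle y_k-f_k,f_k\rangle/\sigma_k$. The last inequality of Lemma 1 gives in the same way
$$\|\hat f^{(1)}-f\|\le(1+2\varepsilon)\Big(\sum_{k\ge1}\frac{\sigma_k^2\nu_k^2}{\sigma_k^2+\nu_k^2}\Big)^{1/2}+\Big(\|P_Me\|^2+\sum_{k\ge1}\zeta_k^2\Big)^{1/2}+6\varepsilon\sqrt{\bar\ell}. \tag{7}$$

*The estimation (2).* We replace $f$ by a nearby function whose block norms are almost equal to the radii. Define $g$ by $P_Mg=P_Mf$ and $g_k=f_kR_k/R_k^0$ for $k\ge1$. By (3) and (5),
$$\frac{R_k}{1+2\varepsilon}\le\|g_k\|\le R_k,\qquad \|g-f\|\le3\varepsilon\sqrt{\bar\ell}. \tag{8}$$
In particular $x_k\le\|y_k-g_k\|\le x_k+2R_k$. Hence
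$$H(k)=\|P_Me\|^2+\sum_{i=1}^k\big(\|y_i-g_i\|^2-x_i^2\big)$$
is nonnegative and nondecreasing. Put $U=H+E+S$. By (8),
$$\|P_{N_k}\hat c-g\|^2\le U(k)\le(1+2\varepsilon)^2\|P_{N_k}\hat c-g\|^2. \tag{9}$$

We compare $U(T)$ with $U(k)$. If $k\ge T$, then
$$U(T)\le H(T)+KV\le KU(k).$$

Let $k<T$. Every minimizer of $E+S$ is at least $T$, so $E(T)\le V$. The minimality of $T$ gives $E(T-1)+S(T-1)>KV$, and hence
$$S(T)+R_T^2\ge(K-1)V .$$
Put $\Delta=S(k)-S(T)$. By the Cauchy–Schwarz inequality and the equation for $K$,
$$H(T)-H(k)\le\sum_{i=k+1}^T(4R_i^2+4x_iR_i)\le4\Delta+4\sqrt{\Delta V}\le K\Delta+\frac{4V}{K-4}=K\Delta+K(K-2)V .$$
Adding $H(k)$ and using $E(T)+S(T)\le KV$, we get
$$U(T)\le H(k)+K\Delta+K(K-1)V\le K\big(U(k)+R_T^2\big).$$

Now choose $k$ with $\ell(N_k)=\bar\ell$. If $k<T$, then $\sigma_T^2\le2\varepsilon\rho(N_k)\le2\varepsilon\bar\ell$, so $R_T^2\le C\varepsilon\bar\ell$ by (3) and (5). In both cases (8) and (9) give $\ell(N_T)\le(K+C\varepsilon)\bar\ell$. It remains to apply (4). ∎

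**Proof of Theorem 2.** Suppose that $\mathcal R(\hat f)\le4$ for all $f\in W(\beta)$ and all data exact on $j\le M$. Let $f^0$ satisfy $\rho(f^0,N)=N^{-2\beta}$ for integers $N\ge1$. We construct functions $f^1,f^2,\dots$, each differing from $f^0$ in finitely many coefficients.

At step $i$ put $\delta=1/(i+2)$ and choose an integer $A$ with $A^{-2\beta}\le\delta^4$. For each $n$ consider the data
$$\hat c=P_nf^{i-1}-(1+\delta)(P_{An}-P_n)f^{i-1}. \tag{10}$$
For $f^{i-1}$ these data are exact on $j\le M$, and $\ell^*\le n^{-2\beta}$ for large $n$. So we can choose $n=n_i$, beyond all indices used before, such that
$$\|\hat f-f^{i-1}\|\le(2+\delta/3)\,n^{-\beta}.$$
Let $f^i$ agree with these data for $j\le An$ and with $f^0$ for $j>An$.

Let $f$ be the coefficientwise limit of the $f^i$. The moduli of its coefficients are $1+o(1)$ times those of $f^0$, so $f\in W(\beta)$. Use the data (10) at $n=n_i$, and the data $P_nf$ at all other $n$.

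At $n=n_i$ we have $\hat c=P_{An}f$, so $\ell^*\le2\delta^4n^{-2\beta}$. On the other hand,
$$\|\hat f-f\|\ge\|P_{An}(f-f^{i-1})\|-\|\hat f-f^{i-1}\|\ge\big((2+\delta)(1-\delta^4)-2-\delta/3\big)n^{-\beta}\ge\frac\delta3\,n^{-\beta}.$$
Thus $\mathcal R(\hat f)=\infty$ for this $f$, a contradiction. ∎

**Proof of Theorem 3.** We construct a finite-dimensional obstruction and then make the noise reproduce it infinitely often. The letters $m,N_i,x$ have a new meaning in this proof.

*Step 1. Two finite problems.* For $m\ge1$ put
$$D=m^2,\qquad \lambda=2^{-2\beta/m},\qquad a_l=\big((1-\lambda)\lambda^{l-1}\big)^{1/2},\quad l=1,\dots,D .$$
As $m\to\infty$, we have $\max_la_l\to0$ and $\|a\|^2=1-2^{-2\beta m}\to1$.

The signal is $\omega a$ with $\omega=\pm1$, and the data are a vector $v$ that does not depend on $\omega$. The oracle loses at most $\|v-a\|^2$ when $\omega=1$, by keeping everything. It loses at most $1$ when $\omega=-1$, by keeping nothing.

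For (a) take $v=a$. The first oracle loss is zero. An estimate within $o(1)$ of $a$ has squared distance $4-o(1)$ from $-a$. So for one of the signs the ratio of the losses is at least $4-o(1)$.

For (b) put
$$x=(K-4)/2\in(0,1),\qquad \Sigma=x^{-2}+K-1,\qquad t_0=x^{-2}/\Sigma .$$
Take $v_l=(1+x)a_l$ if $a_1^2+\dots+a_l^2\le t_0$, and $v_l=a_l$ otherwise. Let $t$ be the sum of the $a_l^2$ over the coordinates that a projection keeps. The following two computations hold up to $o(1)$.

* If $t\le t_0$, take $\omega=1$. The oracle loses at most $x^2t_0=1/\Sigma$. The projection loses $x^2t+1-t\ge x^2t_0+1-t_0=K/\Sigma$.
* If $t>t_0$, take $\omega=-1$. The projection loses at least
$$(2+x)^2t_0+1-t_0=(4x^{-2}+4x^{-1}+K)/\Sigma=K .$$
The last equality is equivalent to $K(K-2)=2/x$, which is the equation for $K$.

Write $K_0=4$ in case (a) and $K_0=K$ in case (b). In each case one of the signs gives a ratio of at least $K_0-o(1)$. This remains true if every loss is perturbed by $o(1)$.

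*Step 2. The functions and the noise.* Let $\omega$ be a uniform random sign and $Z$ an independent standard Gaussian vector in $\mathbb R^{2D}$. Let $\pi_m>0$ be the smaller, over the two choices of $v$, of the probabilities of the event
$$\|\omega(a,0)+Z-(v,0)\|\le1/m. \tag{11}$$

Split the integers $i\ge i_0$, with $i_0$ large, into consecutive runs $I_1,I_2,\dots$ with $|I_m|\ge1/\pi_m$. For $i\in I_m$ we use the parameters $m,D,a$ of Step 1; note that $m\le i$. Fix an integer $u>2\beta+1$ and put
$$N_i=2^{4^i},\qquad n_i=N_i^u,\qquad h_{il}=\lceil2^{l/m}N_i/2\rceil,\quad l=1,\dots,D .$$
For each $i$ the $h_{il}$ are distinct, and the windows $(N_i,2^mN_i]$ are disjoint.

Given signs $\omega=(\omega_i)$, obtain $f_\omega$ from the function $f^0$ of the previous proof as follows. Replace its part in the $i$-th window by
$$\omega_iN_i^{-\beta}\sum_la_l\varphi_{2h_{il}} .$$
This preserves the energy of the window. Since $\lambda\to1$, we have $\rho(f_\omega,N)\sim N^{-2\beta}$, uniformly in $\omega$.

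With independent standard Gaussian variables $\eta_t,Z_{il},Z'_{il}$, define
$$\xi_t=\eta_t+\sum_i\xi_t^{(i)},\qquad \xi_t^{(i)}=N_i^{-\beta}\sum_l\big(Z_{il}\varphi_{2h_{il}}(t/n_i)+Z'_{il}\varphi_{2h_{il}+1}(t/n_i)\big).$$
Each $\xi^{(i)}$ is stationary with variance $2m^2N_i^{-2\beta}$, so $\{\xi_t\}$ is a stationary Gaussian sequence.

The harmonics in $\xi^{(i)}$ sum to zero over the period $n_i$. Hence
$$\Big|\sum_{t\le n}\xi_t^{(i)}\Big|\le\sqrt2\,N_i^{-\beta}\min(n,n_i)\sum_l\big(|Z_{il}|+|Z'_{il}|\big).$$
For $b=\beta/(2u)<1/2$ we have $\min(n,n_i)\le n^{1-b}N_i^{\beta/2}$. Summing over $i$ gives $\sum_{t\le n}\xi_t=O(n^{1-b})$ almost surely. By Lemma 4, $(M)$ holds almost surely.

*Step 3. The sample size $n_i$.* Let the $\omega_i$ be independent uniform signs, independent of the noise. Put
$$Y_i=\omega_i(a,0)+(Z_{i\cdot},Z'_{i\cdot}).$$
At $n=n_i$ the observations depend on the variables of stage $i$ only through $Y_i$.

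Consider the errors $e_j$ for $j\le2^mN_i$. The process $\xi^{(i)}$ contributes exactly $N_i^{-\beta}Z_{il}$ and $N_i^{-\beta}Z'_{il}$ at the corresponding indices. The other contributions are as follows.

* Earlier stages contribute nothing. On this grid they have integer frequencies between $n_i/n_{i-1}=N_i^{3u/4}>2^mN_i$ and $n_i/4$.
* By Bessel's inequality, later stages contribute a vector whose expected squared norm is at most $\sum_{i'>i}2i'^2N_{i'}^{-2\beta}$.
* The variables $\eta_t$ contribute a vector of expected squared norm $2^mN_i^{1-u}$.
* By Lemma 3, discretization contributes a vector of squared norm $O(n_i^{-2\beta})$, uniformly in $\omega$.

All these bounds are $o(N_i^{-2\beta})$. So there is an event $G_i$, independent of stage $i$ and with $\mathbf P(G_i)\ge1/2$, on which the other contributions have total norm $o(N_i^{-\beta})$, uniformly. Moreover
$$\rho(N_i)=N_i^{-2\beta},\qquad \rho(2^mN_i)=o(N_i^{-2\beta}).$$

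Let $E_i$ be the event $\|Y_i-(v,0)\|\le1/m$, as in (11). On $E_i\cap G_i$ we bound the loss of $\hat f$ from below by its loss on the indices $2h_{il}$. We bound $\ell^*$ from above by $\ell(2^mN_i)$ if $\omega_i=1$, and by $\ell(N_i)$ if $\omega_i=-1$. After division by $N_i^{-2\beta}$, this is the problem of Step 1 with perturbations $o(1)$.

Hence there are deterministic $\delta_m\to0$ with the following property. Fix $Y_i$ and all variables outside stage $i$, within $E_i\cap G_i$. Then at least one value of $\omega_i$ gives $\|\hat f-f_\omega\|^2\ge(K_0-\delta_m)\ell^*$.

On $E_i$ we have $\|Y_i\|\le3$, so the conditional odds $\exp(2\langle Y_i,(a,0)\rangle)$ of the two signs lie in $[e^{-6},e^6]$. Therefore the event
$$F_i=E_i\cap\{\|\hat f-f_\omega\|^2\ge(K_0-\delta_m)\ell^*\ \text{at }n=n_i\}$$
satisfies $\mathbf P(F_i)\ge c\,\mathbf P(E_i)$, with $c=1/(2+2e^6)$.

*Step 4. Infinitely many failures.* Put $X=\sum_{i\in I_m}1_{F_i}$ and $\mu=\sum_{i\in I_m}\mathbf P(E_i)\ge1$. The events $E_i$ are independent and $F_i\subset E_i$. Thus
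$$\mathbf EX\ge c\mu,\qquad \mathbf EX^2\le\mu^2+\mu\le2\mu^2 .$$
By the Cauchy–Schwarz inequality, $\mathbf P(X>0)\ge c^2/2$ for every large $m$. So infinitely many $F_i$ occur with probability at least $c^2/2$. By Fubini's theorem, some fixed $\omega$ satisfies $\mathbf P(\mathcal R(\hat f)\ge K_0)\ge c^2/2$. ∎

**Proof of Theorem 4.** (a) Fix an integer $N^*\ge M$ and put $B=\sum_{j\le2N^*}e_j^2+\rho(N^*)$. Then $\tau(N^*)\le2B$.

If $\hat N\ge N^*$, the defining inequality with $N=N^*$ gives
$$\|P_{\hat N}\hat c-f\|\le\sqrt{\ell(N^*)}+\|(P_{\hat N}-P_{N^*})\hat c\|\le\sqrt B+\sqrt{8B/(1-\gamma)} .$$
Since $(1+\sqrt8)^2<15$, this is enough.

If $\hat N<N^*$, the defining inequality fails for $N'=\hat N+1\le N^*$ and some $N\in[M,\hat N]$. For this $N$,
$$\sqrt{\rho(N)}+\sqrt B>\frac{2\sqrt{\tau(N)}}{\sqrt{1-\gamma}}\ge2\sqrt{\rho(N)}-\frac{2\sqrt B}{\sqrt{1-\gamma}} .$$
Hence $\rho(\hat N)\le\rho(N)\le9B/(1-\gamma)$, and $\ell(\hat N)\le10B/(1-\gamma)$. Take the infimum over $N^*$.

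(b) We may assume that $\limsup\|\hat f-f\|^2/\ell^\#<\infty$ for all the admitted functions and data, since otherwise both claims hold.

Start with $g^0=\sum_{k\ge0}\gamma^{k/2}\varphi_{2^k}$. Multiplying its coefficients by a positive nonincreasing sequence preserves the inequality $\rho(2N)\le\gamma\rho(N)$.

At step $i$ put $g=g^{i-1}$ and $\delta=1/(i+2)$. For each $n$ take $N=2^n$ and the data $P_{2N^2}g$. For these data,
$$\ell^\#\le\rho(g,N^2)=o(\rho(g,N)).$$
Choose $n=n_i>n_{i-1}$ such that $\|\hat f-g\|^2\le\delta^2\rho(g,N)$. Obtain $g^i$ by multiplying all coefficients of $g$ beyond $N$ by $\delta$.

Let $f$ be the limit of the $g^i$. Use the above data at $n=n_i$ and the data $P_nf$ at all other $n$. At $n=n_i$, the function $f$ agrees with $g$ up to $N$. Beyond $N$, its coefficients lie between $0$ and $\delta$ times those of $g$. The only nonzero coefficient of $g$ in $(N,2N]$ has square $(1-\gamma)\rho(g,N)$. Therefore
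$$\|\hat f-f\|^2\ge(1-2\delta)^2\rho(g,N),\qquad \ell^*\le\delta^2\rho(g,N),\qquad \ell^\#\le(1-\gamma+\delta^2)\rho(g,N).$$
Let $i\to\infty$. ∎

**Remark 1.** The proof of Theorem 1 works for any known sequence $M(n)\to\infty$. But $(M)$ cannot be replaced by the bare assumption $\ell^*\to0$; this is Bakushinskii's argument.

Suppose an estimation is consistent on $W(\beta)$ whenever $\ell^*\to0$. Fix $f\in W(\beta)$ and put $g^i=f+\varphi_{i+1}$. For suitably large increasing $n_i$, the data $P_{n_i}g^i$ give $\|\hat f-g^i\|\le1/2$. As data for $f$, they have $\ell^*\le\rho(i)\to0$, yet $\|\hat f-f\|\ge1/2$.

## 6. Problems R, D, S. Confidence intervals.

We first record how little is needed for Theorem 1 in the three classical problems.

**Theorem 5.** *Let $f$ satisfy $(r)$. Both bounds of Theorem 1 hold on every sample path for which, with some $b\in(0,1)$, the following is true.*

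* *In problem R: $\sum_{t\le n}\xi_t=O(n^{1-b})$, and either $\beta>1/2$ or $f$ is Hölder continuous of some positive order.*
* *In problem D: the empirical distribution function is uniformly within $O(n^{-b})$ of the distribution function of $f$.*
* *In problem S: the sample covariances at lags up to $M$ have errors $O(n^{-b})$, uniformly in the lag.*

**Proof.** We check $(M)$. For R with $\beta>1/2$ this is Lemma 4. For Hölder $f$, the Riemann sum for $c_j$ has error $O(jn^{-b'})$ with some $b'>0$, and the rest of that proof is unchanged. For D, integration by parts gives $|e_j|\le Cjn^{-b}$. For D and S, Example 2 then applies. ∎

For instance, by the Marcinkiewicz–Zygmund law, the condition on the errors in R holds almost surely if they are independent, identically distributed and centered, with a finite moment of any order above one. In D, the condition survives arbitrary alteration of $n^{1-b}$ sample points.

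This generality does not harm the estimation (1) in the standard model. In that model Ostrovsky and Sirota use the benchmark $A(n)=\min_N(\rho(N)+s^2N/n)$, where $s^2$ is the variance of the errors.

**Theorem 6.** *In problem R let $(r)$ hold with $\beta>1/2$. Let the errors be independent, identically distributed and centered, with variance $s^2>0$ and a finite fourth moment. Put $\alpha=2\beta+1$. Then, with probability tending to one,*
$$\|\hat f^{(1)}-f\|^2\le(\varkappa+C\varepsilon)A(n),\qquad \varkappa=\frac{\alpha-1}{\alpha}\int_0^\infty\frac{dt}{1+t^\alpha}<1 .$$

**Proof.** Condition $(M)$ holds almost surely by Lemma 4, so we may use (7). The blocks are random only through $m$, which eventually takes one of two fixed values. We argue for each of these values.

Choose $N^0$ with $2\beta\rho(N^0)\sim w:=s^2N^0/n$. By $(r)$,
$$A(n)\sim w\,\alpha/(\alpha-1),\qquad N^0=n^{1/\alpha+o(1)} .$$

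By Lemma 3, the discretization error has squared norm $o(1/n)$. On any set of $d$ indices below $n$, the energy of the random part of $e$ has mean $s^2d/n$ and variance $O(d/n^2)$. Its component along a fixed unit vector has variance at most $s^2/n$, and only $O(\log n)$ blocks contain indices below $n$. Consequently
$$\|P_Me\|^2+\sum_k\zeta_k^2=O_P\big((M+\log n)/n\big)=o_P(w),\qquad \ell^*\le(1+o_P(1))A(n).$$

Fix a large $Q$. Boundedly many blocks lie inside $[N^0/Q,QN^0]$. For such a block, written as $N^0J$ with $J$ an interval,
$$\sigma_k^2\sim w\int_Jt^{-\alpha}dt,\qquad \nu_k^2=(1+o_P(1))\,w|J| .$$
For large $n$, the function $t^\alpha$ varies on $J$ by a factor of at most $2^{\alpha/m}\le e^{2\varepsilon}$. The block therefore contributes at most $(e^{2\varepsilon}+o_P(1))\,w\int_J(1+t^\alpha)^{-1}dt$ to the first sum in (7).

The remaining blocks contribute at most
$$\|P_{2N^0/Q}\,e\|^2+\rho(QN^0/2)=w\Big(\frac2Q+\frac{(Q/2)^{-2\beta}}{2\beta}+o_P(1)\Big).$$
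Take $Q$ large and apply (7) and (4). Finally, $\varkappa<1$ because $(1+t^\alpha)^{-1}<\min(1,t^{-\alpha})$, and the latter function has integral $\alpha/(\alpha-1)$. ∎

The other half of the program of Ostrovsky and Sirota, adaptive confidence intervals, does not extend to arbitrary noise.

**Theorem 7.** *Let $\beta>0$, and let $\mathcal C_n\subset L_2$ be sets determined by the data. Suppose that $f\in\mathcal C_n$ for all large $n$, whenever $f\in W(\beta)$ and the data are exact on $j\le M$. Then for some such $f$ and data,*
$$\limsup_{n\to\infty}\,(\operatorname{diam}\mathcal C_n)^2/\ell^*=\infty .$$

**Proof.** Repeat the construction in the proof of Theorem 2, now choosing $n_i$ so that $f^{i-1}\in\mathcal C_{n_i}$ for the data (10). For large $i$ this set also contains the limit $f$. Its diameter is therefore at least $\|f-f^{i-1}\|\ge n_i^{-\beta}$, whereas $\ell^*\le2(i+2)^{-4}n_i^{-2\beta}$. ∎

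We note in conclusion that our lower bounds concern arbitrary data and problem R. We do not claim that $4$ and $K$ are the best constants for problems D or S taken separately.
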